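\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ba}{\bar\alpha}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}

\title{The Exponential Cost of Estimating Smoothness\\ from Gradient Trackers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the adaptive gradient-tracking method AdGT of Ghaderyan and Werner, an agent estimates smoothness from the change in its local gradient or in its gradient tracker, and divides the resulting stepsize by a safety factor $\gamma$. We ask whether the tracker estimate can replace the local one. For $n$ agents with smooth, strongly convex objectives of condition number $\kappa$, it can, but at an exponential cost. Even with exact averaging and a small common initial stepsize, the tracking-based update can diverge unless $\gamma\ge\exp(\Omega(\min\{n,\kappa\}))$, whereas $\gamma\ge4\kappa$ suffices when the local estimate is retained. Conversely, a factor $\kappa^3\exp(O(\min\{n,\kappa\}))$ guarantees linear convergence in this setting. On every connected network, we prove linear convergence of a clipped update started from small stepsizes, with no assumption on the tracking disagreement. In both cases, slower stepsize growth makes the sufficient safety factor polynomial. If the initial stepsizes are unrestricted, no safety factor works, already for three agents and $\kappa<8$.
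\end{abstract}

\noindent\textbf{Keywords:} adaptive stepsize, decentralized optimization, gradient tracking, lower bounds.

\section{Introduction}
We consider $n$ agents that communicate over a network to solve
\begin{equation}\label{problem}
x^*=\operatorname*{argmin}_{x\in\mathbb R^p}\ \bar f(x),\qquad \bar f=\frac1n\sum_{i=1}^nf_i ,
\end{equation}
where only agent $i$ can evaluate $\nabla f_i$. In gradient tracking (GT)~\cite{xu,next,diging,quli}, each agent moves along a running estimate of the average gradient, called its tracker. GT converges linearly on smooth, strongly convex problems. The stepsizes may differ between agents~\cite{xu,nosu,frost} and between iterations~\cite{malaspina}, provided that they satisfy prescribed bounds.

Adaptive methods obtain stepsizes from the observed curvature. Malitsky and Mishchenko~\cite{mm} showed that, in centralized convex optimization, it suffices to combine a secant estimate of smoothness with a limit on stepsize growth. For networks, the spectral method of~\cite{dsg} confines local secant stepsizes to a safeguarding interval. The method of~\cite{cks} coordinates stepsizes by scalar averaging or min-consensus, and that of~\cite{wang} learns a certified stepsize for scalar quadratic costs. Differences of trackers also serve as curvature information in decentralized quasi-Newton methods, where damping keeps the estimates bounded~\cite{zhang}.

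The closest work to ours is AdGT~\cite{adgt}, which offers each agent two secant estimates: one from its local gradient and one from its tracker. The second is attractive because the tracker follows the objective that the network actually minimizes. In one experiment of~\cite{adgt}, it gives smooth convergence at a safety factor for which the first estimate oscillates. However, the authors point out that consensus can cancel the change in the local gradient and make the tracker estimate too small. Their guarantee for this update assumes that such cancellation is uniformly limited along the trajectory. This leaves a basic question:
\begin{center}\itshape
Can an agent rely on its tracker alone to estimate smoothness,\\ and how much can cancellation cost?
\end{center}
We show that cancellation can hide all curvature from an agent for about $\min\{n,\kappa\}$ iterations, during which its stepsize grows geometrically. Two groups of agents can take turns in this state until the method diverges. We also show that, with exact averaging, nothing substantially worse can happen.

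\textit{Contributions:}
\begin{itemize}
\item We prove that the tracking-based update needs a safety factor exponential in $\min\{n,\kappa\}$. This holds in dimension one, with exact averaging, and when all local objectives have the same minimizer (Theorem~\ref{thm:lower}).
\item For exact averaging, we prove linear convergence in every dimension with a safety factor of the same exponential order (Theorem~\ref{thm:upper}). For arbitrary networks, we prove linear convergence of a clipped update (Theorem~\ref{thm:network}). To our knowledge, these are the first guarantees for this stepsize that use neither an upper safeguard nor a hypothesis on the trajectory.
\item We give a closed-form divergent example for every $\gamma\ge1$, which shows that the initial stepsizes must be restricted (Proposition~\ref{prop:hot}).
\end{itemize}
Section~2 recalls the method, Section~3 states the theorems, Section~4 presents the closed-form example, and Section~5 lists what remains open. The theorems are proved in the appendices.

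\textit{Notation:} Vectors carry the Euclidean norm and matrices the Frobenius norm. A bar denotes the average over agents. Bold letters stack the agents' vectors as rows. We write $J=\frac1n\mathbf1\mathbf1^\top$ and $\varphi=(1+\sqrt5)/2$.

\section{The Tracking-Based Update}
We work under the standing assumptions of~\cite{adgt}.

\begin{assumption}
The mixing matrix $W=[w_{ij}]$ is symmetric and doubly stochastic, has a positive diagonal, and its graph is connected. Hence the spectral norm $\lambda$ of $W-J$ is less than one.
\end{assumption}

\begin{assumption}
Every $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
\end{assumption}

We call $W=J$ \emph{exact averaging}, and put
\[
\kappa=L/\mu,\qquad N=\min\{n,\kappa\},\qquad c=1/(2\gamma).
\]
Starting from $y_i^0=\nabla f_i(x_i^0)$, AdGT iterates
\begin{equation}\label{gt}
\bx^{k+1}=W(\bx^k-D^k\by^k),\qquad
\by^{k+1}=W\by^k+\nabla f(\bx^{k+1})-\nabla f(\bx^k),
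\end{equation}
where $D^k=\operatorname{diag}(\alpha_i^k)$ and $\nabla f(\bx)$ has rows $\nabla f_i(x_i)$. Averaging the second equation gives $\bar y^k=\frac1n\sum_i\nabla f_i(x_i^k)$.

\subsection{Stepsize Candidates}
The two smoothness estimates are
\[
L_{f_i}^k=\frac{\|\nabla f_i(x_i^{k+1})-\nabla f_i(x_i^k)\|}{\|x_i^{k+1}-x_i^k\|},\qquad
L_{y_i}^k=\frac{\|y_i^{k+1}-y_i^k\|}{\|x_i^{k+1}-x_i^k\|}.
\]
Our subject is the \emph{tracking-based update}, called AdGT(10) in~\cite{adgt}:
\begin{equation}\label{rule}
\alpha_i^{k+1}=\min\Big\{\frac{c}{L_{y_i}^k},\ \sqrt{1+\theta_i^k}\,\alpha_i^k\Big\},\qquad
\theta_i^{k+1}=\frac{\alpha_i^{k+1}}{\alpha_i^k},\qquad\theta_i^0=0,
\end{equation}
with $c/0=+\infty$. The first term is the \emph{tracking candidate}. AdGT(8) replaces it by the local-gradient candidate $c/L_{f_i}^k$, and AdGT(12) includes both.

To isolate the effect of growth, we also consider, for $q\in[1,\varphi]$,
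\begin{equation}\label{capped}
\alpha_i^{k+1}=\min\Big\{\frac{c}{L_{y_i}^k},\ \sqrt{1+\theta_i^k}\,\alpha_i^k,\ q\alpha_i^k\Big\}.
\end{equation}
Since $\sqrt{1+\varphi}=\varphi$, induction gives $\theta_i^k\le\varphi$. Thus~\eqref{rule} is the case $q=\varphi$ of~\eqref{capped}.

\begin{defn}
A \emph{cold start} consists of a common point $x_i^0=x^0\ne x^*$ and a common stepsize $\alpha_i^0=\alpha^0\in(0,c/\mu]$.
\end{defn}

With exact averaging and a common initial point, all agents hold the same iterate $x^k$. Put $d^k=x^{k+1}-x^k$, $G^k=\nabla\bar f(x^k)$ and $s_i^k=\nabla f_i(x^{k+1})-\nabla f_i(x^k)$. Then
\begin{equation}\label{exact}
d^k=-\frac1n\sum_i\alpha_i^ky_i^k,\qquad y_i^{k+1}=G^k+s_i^k,
\end{equation}
and therefore
\begin{equation}\label{cancel}
y_i^{k+1}-y_i^k=s_i^k-s_i^{k-1}+\bar s^{k-1},\qquad k\ge1 .
\end{equation}
In all our results for exact averaging we prove $d^k\neq0$, so the estimates are well defined.

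\begin{remark}\label{rem:mechanism}
Suppose that $p=1$ and the iterates move to the right. By~\eqref{cancel}, agent $i$ observes no curvature when $s_i^k=s_i^{k-1}-\bar s^{k-1}$. Thus $s_i^k>0$ is a reserve from which $\bar s^k$ is spent at each iteration. The ratio $s_i^k/\bar s^k$ is at most $N$ and can be of that order. This is the origin of the exponent $N$ below.
\end{remark}

\section{Main Results}
We first reduce convergence to an upper bound on the average stepsize $\ba^k$. We then determine how large $\gamma$ must be to enforce such a bound.

\begin{lemma}\label{lem:small}
Let $W=J$, take a cold start, and use~\eqref{capped}, AdGT(8) or AdGT(12). Let $0<M\le1/(8L)$.
\begin{enumerate}
\item[(i)] If $\ba^t\le M$ for all $t\le k$, then for these $t$ we have $G^t\ne0$ and
\[
d^t=-\ba^t(G^t+\zeta^t),\qquad\|\zeta^t\|\le2LM\|G^t\|.
\]
\item[(ii)] If $\ba^t\le M$ for all $t$, then $\inf_t\ba^t>0$ and $x^t\to x^*$ linearly.
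\end{enumerate}
\end{lemma}

Appendix~\ref{app:small} contains the proof. Since $L_{f_i}^k\ge\mu$, the stepsizes of AdGT(8) and AdGT(12) never exceed $c/\mu$. These two updates therefore converge in this setting whenever $\gamma\ge4\kappa$. Without the local-gradient candidate, no polynomial in $n$ and $\kappa$ suffices.

\begin{theorem}\label{thm:lower}
Let $\gamma\ge2^{40}$ and $\min\{n,\kappa\}\ge2^{27}\log_2\gamma$. There are $1$-strongly convex functions $f_1,\dots,f_n:\mathbb R\to\mathbb R$ with $\kappa$-Lipschitz derivatives, all minimized at $0$, for which AdGT with update~\eqref{rule}, $W=J$, $x_i^0=-1$ and $\alpha_i^0=1/(4\gamma)$ satisfies
\[
\limsup_{k\to\infty}|x^k|=\infty .
\]
\end{theorem}

The construction is in Appendix~\ref{app:lower}. Refilling the reserve of Remark~\ref{rem:mechanism} makes a tracker jump, which cuts that agent's stepsize. Recovery takes $O(\log\gamma)$ iterations. If $N$ is a large multiple of $\log\gamma$, a second group can keep the iterates moving during the recovery. The groups then exchange roles, doubling their stepsizes each time.

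The next theorem shows that the exponent has the correct order.

\begin{theorem}\label{thm:upper}
Let $W=J$ and $q\in[1,\varphi]$, and suppose that
\begin{equation}\label{gammaupper}
\gamma\ge10^6\kappa^3N^2q^{14N}.
\end{equation}
Then AdGT with update~\eqref{capped} converges linearly to $x^*$ from every cold start, in every dimension. Taking $q=\varphi$ covers the unmodified update~\eqref{rule}.
\end{theorem}

See Appendix~\ref{app:upper} for the proof.

\begin{remark}
Let $\gamma^*(n,\kappa)$ be the infimum of all $\Gamma$ such that, for every $\gamma\ge\Gamma$, update~\eqref{rule} with $W=J$ converges from every cold start on every problem with these parameters. For $N\ge40\cdot2^{27}$, the two theorems give
\[
2^{N/2^{27}}\le\gamma^*(n,\kappa)\le10^6\kappa^3N^2\varphi^{14N}.
\]
Hence
\[
\log\gamma^*(n,\kappa)=\Theta(\min\{n,\kappa\})\qquad\text{as }N\to\infty\text{ with }n\ge\log\kappa .
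\]
The constants are not optimized. The lower bound uses specially constructed objectives and makes no prediction for the problem sizes tested in~\cite{adgt}.
\end{remark}

\begin{remark}
The lower bound extends beyond complete graphs. For any mixing matrix $W'$, replace each agent by identical copies and use $W=J\otimes W'$. The trajectory is unchanged, and $W$ has the same value of $\lambda$ as $W'$.
\end{remark}

On a general network, an agent can be almost stationary while its tracker changes. We therefore add a floor $\underline\alpha>0$, a device that~\cite{adgt} uses numerically for AdGT(12). The \emph{clipped update} takes the maximum of $\underline\alpha$ and the right-hand side of~\eqref{capped}. We define it to return $\underline\alpha$ when $x_i^{k+1}=x_i^k$. It imposes no fixed upper bound on the stepsizes.

\begin{theorem}\label{thm:network}
For every mixing matrix $W$ there is a constant $C_W$ with the following property. Let $q\in[1,\varphi]$, let $m\ge C_W\kappa\log(2\kappa)$ be an integer, and let
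\[
\gamma\ge m^9q^{2m}.
\]
For every problem and every $\bx^0$ with $\bar x^0\ne x^*$, there is $\alpha_*>0$ such that AdGT with the clipped update converges linearly to $x^*$ at every agent whenever $0<\underline\alpha\le\alpha_i^0\le\alpha_*$ for all $i$.
\end{theorem}

Appendix~\ref{app:network} proves this result. We do not claim that its exponent is sharp.

\begin{remark}
Slower growth removes the exponential cost. With $q=1+1/(14N)$, condition~\eqref{gammaupper} holds for $\gamma\ge3\cdot10^6\kappa^3N^2$. With $q=1+1/m$, Theorem~\ref{thm:network} needs only $\gamma\ge8m^9$.
\end{remark}

\begin{remark}
For update~\eqref{rule}, Proposition~1 of~\cite{adgt} assumes that $\|\sum_jw_{ij}(y_j^k-y_i^k)\|\le\xi_i\|x_i^{k+1}-x_i^k\|$, with $\xi_i$ smaller than the strong convexity constant of $f_i$. That hypothesis bounds $L_{y_i}^k$ away from zero. Theorems~\ref{thm:upper} and~\ref{thm:network} allow this estimate to vanish for many consecutive iterations.
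\end{remark}

\section{An Explicit Example}
The conditional result of~\cite{adgt} restricts the initial stepsizes only from below. Without a hypothesis on the trajectory, this is not enough.

\begin{proposition}\label{prop:hot}
Let $n=3$, $p=1$, $W=J$, $\mu=0.9$ and $L=7$. For every $\gamma\ge1$, there are piecewise quadratic objectives, initial stepsizes $\alpha_i^0\ge c/L$ and a number $b>1$ such that update~\eqref{rule} generates $x_i^k=(-b)^k$ for all $k\ge0$.
\end{proposition}

\begin{proof}
Since $c\le1/2$, the intermediate value theorem gives $b\in(1,1.04)$ with
\[
\frac{40c}{99(b-1)}+c=3(1+b).
\]
Put $\tau=(b-1)^2/(100(1+b))$ and
\[
f_{1,2}'(x)=x\mp|x|/10+\beta_{1,2},\qquad f_3'(x)=(1+3b+3\tau)x+\beta_3,
\]
where upper signs refer to agent 1. For all integers $k$, define $x^k=(-b)^k$ and $Y_i^{k+1}=(1+b+\tau)x^k+f_i'(x^{k+1})-f_i'(x^k)$. Explicitly,
\[
Y_{1,2}^{k+1}=\tau x^k\mp\frac{(b-1)b^k}{10},\qquad Y_3^{k+1}=\ell x^{k+1},\qquad \ell=3+3b+3\tau+\frac{2\tau}b<7 .
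\]
Choose $\beta_i$ so that $f_i'(1)=Y_i^0$. Then $\sum_i\beta_i=0$, so $\bar f'(x)=(1+b+\tau)x$ and the $Y_i^k$ satisfy the tracking equation in~\eqref{exact}. Their tracking candidates are
\[
A_{1,2}^{k+1}=\frac{A}{1\mp(-1)^k/10},\qquad A_3^{k+1}=\frac c\ell,\qquad A=\frac{10cb(1+b)}{(b-1)^2}.
\]
Substitution gives $\sum_iA_i^kY_i^k=\big(\frac{40c}{99(b-1)}+c\big)x^k=3(1+b)x^k$. These stepsizes therefore map $x^k$ to $x^{k+1}$.

It remains to check that~\eqref{rule} selects them. We have $Y_1^0<0<Y_2^0$ and $|Y_1^0|\le1.01\,Y_2^0$. Set
\[
\alpha_1^0=A_1^1,\qquad\alpha_2^0=A_2^0+(A_1^1-A_1^0)|Y_1^0|/Y_2^0,\qquad\alpha_3^0=c/\ell .
\]
Then $\sum_i\alpha_i^0Y_i^0=\sum_iA_i^0Y_i^0$ and $c/7\le A_i^1\le\alpha_i^0\le2A_i^1$. Hence $x^1=-b$, $\alpha_i^1=A_i^1$ and $\theta_i^1\ge1/2$. Consecutive candidates have ratios in $[9/11,11/9]$, and $11/9<\sqrt{3/2}$. By induction, $\alpha_i^k=A_i^k$ for all $k\ge1$.
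\end{proof}

\section{Conclusion}
A gradient tracker carries enough curvature information to control the stepsizes, but it can withhold that information for about $\min\{n,\kappa\}$ iterations. Geometric stepsize growth turns this delay into an exponential safety factor. With exact averaging, either retaining the local-gradient candidate or slowing the growth restores a polynomial one. It remains open to find the sharp exponent on a given sparse network, and to decide whether the floor in Theorem~\ref{thm:network} can be removed.

\appendix
\section{Proof of Lemma~\ref{lem:small}}\label{app:small}
\begin{proof}
(i) A cold start gives $\zeta^0=0$. Suppose that the claim holds at $t$. Then
\begin{equation}\label{slow}
\|d^t\|\le\tfrac54\ba^t\|G^t\|,\qquad\|G^{t+1}-G^t\|\le\tfrac54LM\|G^t\|\le\tfrac5{32}\|G^t\| .
\end{equation}
By cocoercivity, all $s_i^t$, and hence $\bar s^t$, lie in the ball with center $Ld^t/2$ and radius $L\|d^t\|/2$. Thus
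\[
\|y_i^{t+1}-G^{t+1}\|=\|s_i^t-\bar s^t\|\le L\|d^t\|\le2LM\|G^{t+1}\| .
\]
The vector $\zeta^{t+1}$ is a convex combination of the vectors $y_i^{t+1}-G^{t+1}$, which completes the induction.

(ii) Since $\|\zeta^t\|\le\|G^t\|/4$ and $L\ba^t\le1/8$, smoothness gives $\bar f(x^{t+1})\le\bar f(x^t)-\frac12\ba^t\|G^t\|^2$. By strong convexity,
\begin{equation}\label{descent}
\bar f(x^{t+1})-\bar f(x^*)\le(1-\mu\ba^t)\big(\bar f(x^t)-\bar f(x^*)\big).
\end{equation}
We must bound $\ba^t$ from below. For $t\ge1$, equations~\eqref{cancel} and~\eqref{slow} and part~(i) give
\[
L_{y_i}^t\le L\big(1+\|d^{t-1}\|/\|d^t\|\big)\le L(1+2\ba^{t-1}/\ba^t).
\]
Also $L_{f_i}^t\le L$. Hence $\alpha_i^{t+1}\ge\min\{\alpha_i^t,\tau^t\}$, where $\tau^t=\frac c{3L}\min\{1,\ba^t/\ba^{t-1}\}$, and so $\ba^{t+1}\ge\min\{\ba^t,\tau^t/n\}$. The numbers $z^t=3nL\ba^t/c$ are bounded by some $Z\ge1$ and satisfy
\[
z^{t+1}\ge\min\{z^t,\,1,\,z^t/z^{t-1}\},\qquad t\ge1 .
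\]
Consider a maximal run of indices $t\ge1$ with $z^t\le1$. Its first term is at least $\min\{1,z^1\}/Z$, and its second is at least $\min\{1,z^1\}/Z^2$. From the second term on, the run is nondecreasing. Thus $\inf_tz^t>0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We construct the trajectory first and obtain the derivatives $g_i=f_i'$ by interpolation.

\subsection{Setup}
Let $m=\lceil4\log_2\gamma\rceil$. The hypotheses imply
\[
\min\{n,\kappa\}\ge2^{24}m,\qquad cm\le2^{-33},\qquad2^{(m-3)/2}\ge2^{29}m/c .
\]
Groups 1 and 2 contain $\lfloor n/(2^{23}m)\rfloor$ agents each, and group 0 contains the rest. Agents in a group are identical, so from now on $i\in\{0,1,2\}$ denotes a group. The population fractions are $\pi_1=\pi_2=1/\nu$ and $\pi_0=1-2/\nu$, where $2^{23}m\le\nu\le2^{24}m$. Put
\[
h_0=2,\qquad h_1=h_2=64m,\qquad\bar h=\textstyle\sum_i\pi_ih_i\in[2,3].
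\]
A superscript $+$ denotes the next iteration. The current state determines $d=-\sum_i\pi_i\alpha_iy_i$. We may then prescribe $y_i^+$ by defining
\begin{equation}\label{realize}
g_i(x+d)=g_i(x)+y_i^+-\bar y ,
\end{equation}
which is the tracking equation and preserves $\bar y=\sum_i\pi_ig_i(x)$. We will check that these values extend to functions with slopes in $[1,2^{24}m]$.

We repeatedly use the following property of~\eqref{rule}. Suppose that a stepsize equals $\alpha$, and that the tracking candidate equals $A$ in each of the following updates. After the $l$th of them, the stepsize lies in $[\min\{A,2^{(l-1)/2}\alpha\},A]$. Indeed, an update that does not return $A$ leaves $\theta\ge1$, and the value $A$ is kept once reached. In particular:
\begin{equation}\label{growth}
\text{if }\alpha\ge2^{-29}cA/m,\text{ the stepsize equals }A\text{ from update }m-2\text{ onward.}
\end{equation}

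Call a state an \emph{entry at} $X\ne0$ if
\[
x=X,\qquad g_i(X)=h_iX,\qquad y_i/X\in[h_i/2,2h_i],\qquad\alpha_i\in[c/(2h_i),c].
\]
The initial state is an entry at $-1$. We show how to pass from an entry at $X$ to an entry at some $X'$ with $X'/X\le-8$, while changing the function $h_ix$ only between $X$ and $X/2$. Multiplying positions, gradients and trackers by $-1/X$ changes neither slopes nor stepsizes, so we assume $X=-1$.

Write $T=x+1$ for the distance travelled. The bounds in each stage are proved together by induction over its steps. A bound on $d$ uses the current tracker bounds, and these use only the lengths of earlier steps.

\subsection{Stage 1: Synchronization}
For $m$ steps, prescribe $y_i^+=\bar y+2d$, so that all slopes in~\eqref{realize} equal 2. The first step has $c/4\le d\le6c$ and $|y_i^+-y_i|\le128m$. It leaves all stepsizes in $[c^2/(512m),2c]$.

From then on, all trackers equal $-\bar h+2T\in[-3,-1]$, all tracking candidates equal $c/2$, and $0<d\le6c$. By~\eqref{growth}, the stage ends with $\alpha_i=c/2$ for all $i$, and $T\le6cm$.

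\subsection{Stage 2: Alternating Growth}
Throughout Stages 2 and 3, prescribe $y_0^+=y_0+2d$. Thus $\alpha_0=c/2$ and $y_0=-\bar h+2T$. Put $e_i=y_i-y_0$. The slope in~\eqref{realize} is then
\begin{equation}\label{slope}
\frac{y_i^+-\bar y}{d}=2+\frac{e_i^+}{d}-\frac{e_1+e_2}{\nu d}.
\end{equation}
For $A\ge c/2$, we say that group $i$ \emph{holds at} $A$ if $y_i^+=y_i+cd/A$. When $d>0$, this makes its tracking candidate equal to $A$ and decreases $e_i$ by an amount in $[0,2d]$.

Let $a_r=2^rc$. Choose $P\ge1$ so that $a=a_P$ satisfies $2^{-9}<ma\le2^{-8}$, and note that $\nu a\le2^{16}$. Stage 2 consists of phases $r=0,\dots,P$, each with $m$ steps. In the first step of phase $r$, a group is \emph{reset} by prescribing $e_i^+=100ma_r$. Both groups 1 and 2 are reset in phase 0. Afterwards they are reset alternately, with group 1 reset in phase $P$. Every other move of these two groups in phase $r$ is a hold at $\nu a_r$.

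We claim that, during phase $r$,
\begin{equation}\label{phase}
a_r/4\le d\le8a_r,\qquad0\le e_i\le100ma_r,\qquad-3\le y_i\le-1,
\end{equation}
and that the phase ends with $\alpha_1=\alpha_2=\nu a_r$.

A reset increases $e_i$ by at most $100ma_r\le400md$. Its estimate $L_{y_i}$ therefore lies in $[2,402m]$, and the new stepsize lies in $[c/(402m),c/2]$. By~\eqref{growth}, both groups reach $\nu a_r$ within the phase, and neither exceeds this value. Hence $d\le3(2a_r+c/2)\le8a_r$. For the lower bound on $d$, group 0 contributes at least $c/4$ when $r=0$. When $r\ge1$, the group that is not reset contributes at least $a_{r-1}$.

During phases $r$ and $r+1$, a group reset in phase $r$ loses at most $2m(8a_r+16a_r)=48ma_r$ from $e_i$. Thus $e_i$ remains nonnegative. Finally, $T\le6cm+16ma\le22ma$, so $-3\le y_i\le-2+44ma+100ma\le-1$. This proves the claim. At the end of the stage, we also have $e_1\ge84ma$.

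\subsection{Stage 3: Opposite Trackers}
We now make the two groups pull in nearly opposite directions, so that their stepsizes grow while the iterate moves little. Let $\eta=ma/5$. The stage has three parts.
\begin{itemize}
\item[(a)] For $m$ steps, group 1 holds at $\nu a$. Group 2 takes $y_2^+=-y_1^+-2\eta$ in the first step and holds at $\nu a$ in the others.
\item[(b)] Both groups hold at $10\nu$ until their stepsizes reach this value.
\item[(c)] For one step, group 1 holds at $10\nu$ and group 2 holds at $c/2$.
\end{itemize}
We claim that every step after the first starts with
\begin{equation}\label{opposite}
y_0\le y_1\le-1,\qquad-2\eta\le y_1+y_2\le-\eta,\qquad\alpha_1\ge\max\{\alpha_2,\nu a\}.
\end{equation}
These inequalities imply $0<y_2\le3$ and $d\ge\alpha_1|y_1+y_2|/\nu\ge\eta a$.

The first step has $2a\le d\le8a$ and $1\le y_2^+-y_2\le6$. It therefore leaves $\alpha_2\in[2^{-11}c/m,c/2]$. By~\eqref{growth}, part~(a) ends with $\alpha_1=\alpha_2=\nu a$ and $\theta_1=\theta_2=1$. Each of its steps has $d\le8a$.

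The stepsizes used by the two groups in parts~(b) and~(c) are consequently equal. They grow by a factor of at least $\sqrt2$ until they are capped at $10\nu$. By~\eqref{growth}, these parts contain at most $m$ steps, and over those steps
\[
\sum\frac{\alpha_1}\nu\le\frac{10}{1-2^{-1/2}}+10\le45,\qquad
\sum d\le\sum\Big(\frac{2\eta\alpha_1}\nu+\frac{3c}2\Big)\le20ma .
\]
Stage 3 thus travels at most $28ma$, and $T\le50ma\le1/4$. It follows that $e_1\ge84ma-56ma>0$ and $y_1\le-2+100ma+100ma\le-1$. The holds before part~(c) increase $y_1+y_2$ by at most $2c\cdot28ma/(\nu a)\le\eta$. This proves~\eqref{opposite}.

The stage ends at a point $\hat x\in[-1,-3/4]$, with
\begin{equation}\label{release}
\alpha_1=10\nu,\qquad\alpha_0=\alpha_2=c/2,\qquad y_0,y_1\in[-3,-1],\qquad0<y_2\le4 .
\end{equation}

\subsection{Interpolation}
All steps so far have $d>0$, so we can interpolate~\eqref{realize} linearly on $[-1,\hat x]$. In Stage 2, the ratios $e_i/d$ and $e_i^+/d$ lie in $[0,400m]$. In Stage 3, we have $e_i\ge0$ and $e_1+e_2\le6$ before and after every step, and
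\[
\frac6d\le\frac6{\eta a}=\frac{30m}{(ma)^2}\le2^{23}m\le\nu .
\]
By~\eqref{slope}, all slopes lie in $[1,2^{24}m]$.

On $[-1,\hat x]$, the function $g_0$ rises by at most $2T\le h_0/4$. For $i=1,2$, the function $g_i$ rises by at most
\[
2T+\sum e_i^+\le\tfrac12+200m^2a+12m\le16m=h_i/4 ,
\]
where the sum is over Stages 2 and 3. Hence $g_i(\hat x)\in[-h_i,-3h_i/4]$. We join $(\hat x,g_i(\hat x))$ to $(-1/2,-h_i/2)$ by a segment. Its slope lies in $[h_i/2,2h_i]\subset[1,2^{24}m]$.

\subsection{Stage 4: The Jump}
By~\eqref{release}, the next step has $d\ge10-2c/\nu\ge9$, so it lands at a point $X'\ge8$. There we keep $g_i(X')=h_iX'$. Since $\bar y=\sum_i\pi_ig_i(\hat x)\in[-3,0]$, we obtain
\[
h_iX'-3\le y_i^+\le h_iX'+h_i,\qquad h_iX'-7\le y_i^+-y_i\le h_iX'+h_i+3 .
\]
We also have $X'\le d\le X'+1$ and $h_i\ge2$. Thus both $y_i^+/X'$ and $L_{y_i}$ lie in $[h_i/2,2h_i]$. As $\alpha_i\ge c/2$, the update gives $\alpha_i^+\in[c/(2h_i),c]$. The new state is an entry at $X'$.

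Repeating the four stages produces entries at points $X_l$ with $X_{l+1}/X_l\le-8$. The intervals with endpoints $X_l$ and $X_l/2$ are pairwise disjoint. Define $g_i$ on them as above, and put $g_i(x)=h_ix$ elsewhere. Each $g_i$ is continuous and piecewise linear, has slopes in $[1,\kappa]$, and vanishes at 0. For $f_i(x)=\int_0^xg_i$, AdGT reproduces the constructed trajectory, and $|X_l|\ge8^l$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{proof}
Set
\[
m=\lceil6N\rceil\le7N,\qquad M=\frac1{50\kappa mL},\qquad M_0=\frac M{16\kappa}.
\]
Condition~\eqref{gammaupper} implies
\begin{equation}\label{csmall}
48\kappa mcq^{2m}\le LM_0,\qquad q^{2m+2}c/\mu<M_0 .
\end{equation}
By Lemma~\ref{lem:small}, it suffices to show that $\ba^k\le M$ for all $k$. The second inequality in~\eqref{csmall} gives $\ba^k<M_0$ for $k\le2m+2$. Assume now that $k\ge2m+2$ and that $\ba^r\le M$ for all $r\le k$. For these $r$, define
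\[
\sigma_i^r=\ba^r\frac{\langle d^r,s_i^r\rangle}{\|d^r\|^2}\in[\mu\ba^r,L\ba^r],\qquad
R^t=\sum_{r=t-m+1}^t\bar\sigma^r .
\]
We will prove that
\begin{equation}\label{claim}
t\le k-1\ \text{ and }\ \ba^{t+2}\ge M_0\quad\Longrightarrow\quad R^t\le6LM_0 .
\end{equation}
This completes the induction on $k$. Indeed, either $\ba^{k+1}<M_0$, or $\mu\ba^{k-1}\le R^{k-1}\le6LM_0$. In the latter case, $\ba^{k+1}\le6\varphi^2\kappa M_0\le M$.

We prove~\eqref{claim} by induction on $t$. Its hypothesis forces $t>2m$. Choose $j$ with $\alpha_j^{t+2}\ge M_0$, and put $r_0=t-2m$ and $u=t-m$.

\emph{Reduction to scalars.} Rescale positions and gradients by the same factor so that $\|G^{r_0}\|=1$, and put $v=-G^{r_0}$. For $r_0\le r\le t+1$, equation~\eqref{slow} gives
\[
\|G^r+v\|\le(1+\tfrac54LM)^{2m+1}-1\le4mLM .
\]
By Lemma~\ref{lem:small}(i), $d^r=\ba^r(v-\xi^r)$ with $\|\xi^r\|\le5mLM=1/(10\kappa)$. Define
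\[
S_i^r=\langle v,s_i^r\rangle=\sigma_i^r\|v-\xi^r\|^2+\langle\xi^r,s_i^r\rangle .
\]
The last term has absolute value at most $0.11\mu\ba^r\le0.11\sigma_i^r$. Therefore
\begin{equation}\label{compare}
\tfrac23\sigma_i^r\le S_i^r\le\tfrac43\sigma_i^r .
\end{equation}
In particular, $\bar S^r\ge S_j^r/n$ and $\bar S^r\ge S_j^r/(2\kappa)$, so $\bar S^r\ge S_j^r/(2N)$.

\emph{The tracker of agent $j$ is almost constant.} For $r_0<r\le t+1$, equation~\eqref{cancel} reads
\begin{equation}\label{reserve}
S_j^r=S_j^{r-1}-\bar S^{r-1}+w^r,\qquad w^r=\langle v,y_j^{r+1}-y_j^r\rangle .
\end{equation}
The growth cap gives $\alpha_j^{r+1}\ge M_0q^{-2m}$. The tracking candidate then gives $|w^r|\le c\|d^r\|/\alpha_j^{r+1}\le1.1\,cq^{2m}M/M_0$. By~\eqref{csmall},
\[
\omega:=\sum_{r=r_0+1}^{t+1}|w^r|\le48\kappa mcq^{2m}\le LM_0 .
\]

\emph{Comparison of consecutive blocks.} Since $(1-\frac1{2N})^m\le e^{-3}<1/20$, iterating~\eqref{reserve} from $r_0$ to $u$ gives $20S_j^u\le S_j^{r_0}+20\omega_1$, where $\omega_1=\sum_{r=r_0+1}^u|w^r|$. Summing~\eqref{reserve} over the same range and using~\eqref{compare} gives $S_j^{r_0}\le S_j^u+\frac43R^{u-1}+\omega_1$. Eliminating $S_j^{r_0}$ and taking one more step, we find
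\begin{equation}\label{past}
S_j^{u+1}\le\tfrac4{57}R^{u-1}+2\omega .
\end{equation}
Summing~\eqref{reserve} over $u+2\le r\le t+1$ and using $S_j^{t+1}>0$ gives
\begin{equation}\label{future}
\tfrac23R^t\le S_j^{u+1}+\omega .
\end{equation}
If $\ba^{u+1}<M_0$, then~\eqref{compare} gives $S_j^{u+1}\le\frac43LM_0$, and~\eqref{future} gives $R^t\le\frac72LM_0$. Otherwise, the induction hypothesis applies at $u-1$. Then~\eqref{past} and~\eqref{future} give
\[
R^t\le\tfrac2{19}\cdot6LM_0+\tfrac92LM_0<6LM_0 .
\]
This proves~\eqref{claim}.
\end{proof}

\section{Proof of Theorem~\ref{thm:network}}\label{app:network}
Below, $C,C_1,C_2,\dots$ denote constants, at least one, that depend only on $W$; the value of $C$ may change. Set $M=1/(B\kappa m^3L)$, where $B$ will be chosen large depending only on $W$. None of the constants $C,C_1,C_2,\dots$ depends on $B$. We show that $\ba^t\le M$ for all $t$.

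\subsection{Relative Disagreement}
Put $\beta=4/(1-\lambda)$, $G^t=\nabla\bar f(\bar x^t)$, $U^t=\|D^t\by^t\|$ and
\[
E^t=\|(I-J)\by^t\|+\beta L\|(I-J)\bx^t\|,\qquad\epsilon^t=E^t/\|G^t\| .
\]
Then $\|y_i^t-G^t\|\le E^t$ and $U^t\le n\ba^t(\|G^t\|+E^t)$. As in~\cite{quli,adgt}, equation~\eqref{gt} gives
\begin{align*}
\|(I-J)\bx^{t+1}\|&\le\lambda\|(I-J)\bx^t\|+U^t,\\
\|\bx^{t+1}-\bx^t\|&\le2\|(I-J)\bx^t\|+U^t,\\
\|(I-J)\by^{t+1}\|&\le\lambda\|(I-J)\by^t\|+L\|\bx^{t+1}-\bx^t\| .
\end{align*}
Hence $E^{t+1}\le\frac{1+\lambda}2E^t+(1+\beta)LU^t$. If $\ba^t\le M$ and $\epsilon^t\le1/4$, then $\|G^{t+1}-G^t\|\le2LM\|G^t\|$. For large $B$, it follows that
\begin{equation}\label{eps}
\epsilon^{t+1}\le\rho\epsilon^t+C_1L\ba^t,\qquad\rho=(3+\lambda)/4 .
\end{equation}
Let $C_2=C_1/(1-\rho)$, and take $B$ large enough that $C_2LM\le1/8$. The bound $\epsilon^t\le C_2LM$ is then preserved as long as $\ba^t\le M$.

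If all stepsizes were zero, we would have $E^t\to0$ and $G^t=G^0\ne0$. Fix $t_0$ such that this trajectory has $\epsilon^{t_0}<C_2LM$. The iterates of~\eqref{gt} depend continuously on the stepsizes, and the clipped update satisfies $\alpha_i^{t+1}\le q\alpha_i^t$. We can therefore choose $\alpha_*$ so small that every admissible run has $\epsilon^{t_0}\le C_2LM$, and that $q^{t_0+2m+1}\alpha_*<M$.

Suppose, for a contradiction, that $k+1$ is the first index with $\ba^{k+1}>M$. Then $k-2m\ge t_0$. Choose $j$ with $\alpha_j^{k+1}>M$. Put $u=k-m$, rescale so that $\|G^u\|=1$, and let $v=-G^u$. For large $B$ and all $t\in[k-2m,k]$,
\[
\|G^t\|\le2,\qquad\|y_i^t+v\|\le CmLM\le\tfrac12,\qquad\|\bx^{t+1}-\bx^t\|\le CM .
\]
In this window $\alpha_j^{t+1}>q^{-2m}M>\underline\alpha$, so the floor is inactive for agent $j$. Its tracking candidate gives
\begin{equation}\label{blind}
\|y_j^t-y_j^{t'}\|\le\omega:=Cmcq^{2m},\qquad t,t'\in[k-2m,k].
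\end{equation}

\subsection{Disagreement at the Middle of the Window}
For $1\le l\le m$, we use $\langle v,\bar x^{t+1}-\bar x^t\rangle\ge\ba^t/2$, strong convexity and~\eqref{blind} to obtain
\[
\frac\mu2\sum_{t=u-l}^{u+l-1}\ba^t\le\|G^{u+l}-G^{u-l}\|\le2\epsilon^{u-l}+2\epsilon^{u+l}+\omega .
\]
Let $\Sigma_l=\sum_{|t-u|\le l}\epsilon^t$. Summing~\eqref{eps} gives $(1-\rho)\Sigma_l\le\epsilon^{u-l}+C_1L\sum_{t=u-l}^{u+l-1}\ba^t$. Therefore
\[
\Sigma_l\le C_3\kappa(\Sigma_l-\Sigma_{l-1}+\omega).
\]
As in the hole-filling argument of elliptic regularity theory, we rearrange this to $\Sigma_{l-1}\le(1-\frac1{C_3\kappa})\Sigma_l+\omega$ and iterate. The result is
\begin{equation}\label{quiet}
\epsilon^u=\Sigma_0\le CmLMe^{-m/(C_3\kappa)}+m\omega .
\end{equation}

\subsection{The Contradiction}
For $u<t\le k$, put $X_i^t=\sum_{r=u}^{t-1}[W^{t-r}D^r\mathbf1]_i\ge0$. Unrolling the primal recursion gives
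\[
\bx^t-\bx^u=(W^{t-u}-I)(I-J)\bx^u-\sum_{r=u}^{t-1}W^{t-r}D^r\by^r .
\]
Thus $\|x_i^t-x_i^u-X_i^tv\|\le C(\epsilon^u/L+m^2LM^2)$. By strong convexity and smoothness,
\begin{equation}\label{positive}
\langle v,\nabla f_i(x_i^t)-\nabla f_i(x_i^u)\rangle\ge\mu X_i^t-C(\epsilon^u+m^2L^2M^2).
\end{equation}
Unrolling the tracking recursion and summing over time gives the identity
\[
\sum_{t=u+1}^k\big(\by^t-W^{t-u}\by^u\big)=\sum_{t=u+1}^kW^{k-t}\big(\nabla f(\bx^t)-\nabla f(\bx^u)\big).
\]
Take the inner product of row $j$ with $v$. By~\eqref{blind}, the left side is at most $m(\omega+2\epsilon^u)$. Powers of $W$ are stochastic, so~\eqref{positive} bounds the right side from below, and
\[
\mu X_j^k\le Cm(\omega+\epsilon^u+m^2L^2M^2).
\]
On the other hand, $X_j^k\ge w_{jj}\alpha_j^{k-1}\ge w_{jj}M/\varphi^2$. Inserting~\eqref{quiet} and dividing by $\mu M$, we obtain
\[
1\le C_4\Big(\kappa m^2e^{-m/(C_3\kappa)}+\frac1B+B\kappa^2m^6cq^{2m}\Big).
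\]
Fix $B>3C_4$, large enough for the earlier requirements. Since $\gamma\ge m^9q^{2m}$ and $\kappa\le m$, the last term in parentheses is at most $B/m$. For sufficiently large $C_W$, the first and last terms are each less than $1/(3C_4)$ whenever $m\ge C_W\kappa\log(2\kappa)$. This is a contradiction.

Hence $\underline\alpha\le\ba^t\le M\le1/(8L)$ and $E^t\le\|G^t\|/4$ for all $t\ge t_0$. The argument for~\eqref{descent} now applies to $\bar x^t$, with contraction factor at most $1-\mu\underline\alpha$. Since $\beta L\|(I-J)\bx^t\|\le E^t\le\|G^t\|/4$, every $x_i^t$ converges linearly to $x^*$. \qed

\end{document}
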